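# The Exact Stability Region of Nested Coordinate-Wise Clipping

Claude

*Autonomous unpublished manuscript*

## Abstract

Coordinate-wise clipping is a memory-free substitute for adaptive optimizers in distributed training. The $Bi^2Clip$ algorithm of Lee, Zaheer and Li (2025) applies it at both the inner and the outer optimizer. It converges under heavy-tailed noise, provided that its iterates stay in a compact set. In this work, we determine how far this proviso can be removed for strongly convex objectives. We introduce a dimension-free index that depends only on the conditioning, the heterogeneity and the two normalized outer thresholds. If the index is negative, every instance is stable. If it is positive, there is an instance on which the iterates escape to infinity, although all local gradients vanish at the optimum. The critical condition number of the local objectives is an explicit function of the outer thresholds, and equals $3$ when they coincide. This case includes signSGD with majority vote. Above condition number $3+2\sqrt2$, arbitrarily small heterogeneity suffices for divergence, while identical nodes are stable at every condition number. The divergent trajectories oscillate on many time scales, and we realize them through a $C^{1,1}$ extension theorem.

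## 1 Introduction

Large models are commonly trained in two nested loops. Nodes take several local steps, and an outer optimizer processes their averaged displacement. Clipping protects both loops from heavy-tailed gradient noise. Lee et al. (2025) clip every coordinate from above and from below in both loops. The resulting algorithm, $Bi^2Clip$, is competitive with Adam-based methods in their experiments and stores no gradient statistics.

For noise with a finite $\alpha$-th moment, they prove the rate $O(T^{-(\alpha-1)/(4\alpha-2)})$ on non-IID data. Their analysis assumes that the iterates remain in a compact set, but the algorithm contains no projection. One might expect the assumption to hold automatically when the local objectives are strongly convex, share a minimizer and are nearly identical.

In this work, we show that it can fail even then, and we locate the boundary at which it starts to fail. We make three contributions.

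- **A matching pair of theorems.** The sign of one variational quantity, the *escape index*, separates stability from divergence (Theorems 1 and 2). Both results allow local steps and noise of infinite variance.
- **Explicit boundaries.** With normalized outer thresholds $a\le b$, the critical local condition number is
$$\kappa_*=\frac{1+\sqrt\theta}{1-\sqrt\theta},\qquad \theta=\min\Big\{\frac{b}{2(a+b)},\ \frac{1+b}{4}\Big\}.\tag{1}$$
For outer voting and outer averaging, we also obtain the exact trade-off between conditioning and heterogeneity. It is discontinuous at zero heterogeneity (Corollary 1 and Proposition 1).
- **The limit of the original guarantee.** Under the schedule of Lee et al., their rate holds without compactness inside the stable region. Beyond its boundary, the expected squared gradient can grow like $t^{\alpha/(2\alpha-1)}$ (Theorem 3).

## 2 Related Works

**Clipping under Heavy-Tailed Noise.** Zhang et al. (2020) analyze clipping under a moment condition, and Yang et al. (2022) add local updates. Later work covers asynchronous nested clipping (Sun et al., 2026) and optimal decentralized rates (Armacki et al., 2026). A fixed threshold is known to leave a bias (Koloskova et al., 2023). The instability studied here is unbounded, and it persists when the threshold tends to infinity.

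**Failures of Sign-Based Methods.** The closest results concern signSGD and majority vote (Bernstein et al., 2018). Karimireddy et al. (2019) give a least-squares problem with rank-one components on which signSGD is trapped on a line. Chen et al. (2020) show that the gap between median and mean leaves majority vote with an error floor, and Jiang et al. (2026) find a floor for a variance-reduced variant. Zhang et al. (2026) give finite sums on which Adam and signSGD diverge. Safaryan and Richtárik (2021) prove convergence when each sign is more likely right than wrong. To our knowledge, these works do not identify the conditioning and heterogeneity at which instability begins.

**Counterexamples by Interpolation.** Prescribing gradients along a trajectory and then extending them to a function is an established technique (Taylor et al., 2017; Goujaud et al., 2023). We use the extension theorem of Wells (1973) and Le Gruyer (2009), in the form given by Azagra et al. (2018). Adding small, fast oscillations to gain room in a metric constraint is an idea that goes back to Nash (1954). The constant $3+2\sqrt2$ is also classical. By Kantorovich's inequality, it is the condition number at which a positive definite matrix can turn a vector by $45^\circ$.

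## 3 Problem Formulation

We minimize $F=\frac1N\sum_{i=1}^N F_i$ on $\mathbb R^n$. For $0\le d\le u$, define coordinate-wise
$$BiClip(u,d,x)=\operatorname{sign}(x)\min\{u,\max\{d,|x|\}\},\qquad \operatorname{sign}(0)=0 .$$
Round $t\ge0$ of $Bi^2Clip$ sets $x_{i,0}=x_t$ and computes, for $0\le k<K$,
$$g_{ik}=\nabla F_i(x_{i,k})+\xi_{ik},\qquad x_{i,k+1}=x_{i,k}-\eta_{\ell,t}\,BiClip(u_t,d_t,g_{ik}),$$
$$\Delta_t=\frac1N\sum_i(x_{i,K}-x_t),\qquad x_{t+1}=x_t+\eta_t\,BiClip(\tilde u_t,\tilde d_t,\Delta_t).$$
The schedules are deterministic. Learning rates and upper thresholds are positive.

**Assumption 1 (Heavy-tailed noise).** Conditionally on the past, $\mathbb E\xi_{ik}=0$ and $\mathbb E\|\xi_{ik}\|^\alpha\le\sigma^\alpha$, for some $\alpha\in(1,2)$. We allow $\sigma=0$.

For smoothness $L$ and strong convexity $\mu$, we choose units in which $L+\mu=2$. This only rescales the noise and the inner hyperparameters. Put $\kappa=L/\mu$ and $\delta=(\kappa-1)/(\kappa+1)$. A function $f$ is then $\mu$-strongly convex and $L$-smooth exactly when $\nabla f-\mathrm{id}$ is $\delta$-Lipschitz.

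**Assumption 2 (Problem class).** For some $\delta\in(0,1)$ and $\varepsilon>0$, the instance belongs to one of two classes.

- $\mathcal L(\delta)$: every map $\nabla F_i-\mathrm{id}$ is $\delta$-Lipschitz.
- $\mathcal S(\delta,\varepsilon)$: the map $\nabla F-\mathrm{id}$ is $\delta$-Lipschitz, and for all $x,x'$,
$$\frac1N\sum_i\|\nabla(F_i-F)(x)-\nabla(F_i-F)(x')\|^2\le\varepsilon^2\|x-x'\|^2 .$$

The last condition is the usual second-order similarity (Khaled and Jin, 2023). We write $x^*$ for the minimizer of $F$, $\zeta^2=\frac1N\sum_i\|\nabla F_i(x^*)\|^2$ and $\bar L=\max_i\operatorname{Lip}(\nabla F_i)$.

## 4 The Escape Index: A Dimension-Free Criterion

**The Outer Response.** No coordinate of a local model moves by more than $U_t=K\eta_{\ell,t}u_t$ in a round. We call $w_t=\Delta_t/U_t\in[-1,1]^n$ the *vote*. Set
$$a_t=\min\{1,\tilde d_t/U_t\},\qquad b_t=\min\{1,\tilde u_t/U_t\},\qquad h_t=\eta_t\,BiClip(\tilde u_t,\tilde d_t,U_t).$$
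With $\psi_{a,b}(w)=BiClip(b,a,w)/b$ and $\psi_t=\psi_{a_t,b_t}$, the outer step is exactly
$$x_{t+1}=x_t+h_t\,\psi_t(w_t).\tag{2}$$
Each $\psi_t$ is odd and nondecreasing, and $w\le\psi_t(w)\le1$ on $[0,1]$. We write $S_t=\sum_{t'<t}h_{t'}$.

A schedule *has response* $\psi=\psi_{a,b}$, where $0\le a\le b\le1$ and $b>0$, if $\psi_t\to\psi$ uniformly. Every constant schedule has a response. Two cases are of special interest.

- *Voting* is $\psi=\operatorname{sign}$, which arises when $\tilde d_t=\tilde u_t$. It covers signSGD with majority vote, and five of the eight tuned GLUE configurations of $Bi^2Clip$ in Lee et al. (2025).
- *Averaging* is $\psi=\mathrm{id}$. It covers Avg-$BiClip$ and the schedule in their Theorem 2.

**Profiles.** Take $x^*=0$ and consider the ratios $\partial_jF_i(x)/x_j$ across nodes. Suppose that a fraction $p$ of them are nonpositive, and that the other nodes saturate the inner clip. Then $|x_j|$ grows at speed at most $\psi(2p-1)$. If the ratios have mean $1-m$, Cantelli's inequality forces their variance to be at least $(1-m)^2p/(1-p)$.

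Accordingly, a *profile* is a finitely valued random pair $(p,m)\in[0,1]^2$, with $m=1$ whenever $p=1$. Its *drift* is $\mathbb E\,\psi(2p-1)$, and its *costs* are
$$A=\mathbb E\,m^2,\qquad B=\mathbb E\,\frac{(1-m)^2p}{1-p},$$
where the last fraction is $0$ at $p=1$. A profile is admissible for $\mathcal L(\delta)$ if $A+B\le\delta^2$. It is admissible for $\mathcal S(\delta,\varepsilon)$ if $A\le\delta^2$ and $B\le\varepsilon^2$. The **escape index** $\mathcal I$ of a class and a response is the supremum of the drift over admissible profiles.

## 5 Stability and Divergence of $Bi^2Clip$

All proofs are in the appendix. We begin with the positive direction.

**Theorem 1.** *Let Assumptions 1–2 hold, let the schedule have response $\psi$, and suppose $\mathcal I<0$. Then, for every $x_0$ and $T$,*
$$\sum_{t<T}h_t\,\mathbb E\|x_t-x^*\|^2\le C_0+C\sum_{t<T}h_t\Big(\zeta^2+\bar L^2\sigma^2+n\big(u_t^2+\bar L^2U_t^2+h_t^2\big)\Big).$$
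*Here $C$ depends only on $\psi,\delta,\varepsilon$, and $C_0$ does not depend on $T$.*

In particular, constant hyperparameters give a bounded time-averaged second moment.

The index constrains the gradients at a single point. It ignores that they must vary in a Lipschitz way along the trajectory, and that they must integrate to functions. Our main result is that this relaxation loses nothing.

**Theorem 2.** *Fix a class and a response $\psi$ with $\mathcal I>0$. The class contains an instance, with $\nabla F_i(0)=0$ for all $i$, that has the following property. Take any $K$, any noise satisfying Assumption 1, and any schedule with response $\psi$ such that*
$$S_t\to\infty,\qquad u_t+U_t+h_t=o(S_t).\tag{3}$$
*Then there is a nonempty open set of starting points from which, with probability at least $0.99$,*
$$\|x_t\|_\infty\ge\tfrac12(1+S_t)\qquad\text{for all }t\ge0 .$$
*For the class $\mathcal S(\delta,\varepsilon)$, the instance also satisfies $\operatorname{Lip}(\nabla F_i-\nabla F)\le2\varepsilon$ for every $i$.*

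Every constant schedule satisfies (3), however small its learning rates. By (2), no trajectory can grow faster than order $S_t$. Evaluating the index gives the following corollary.

**Corollary 1.** *In cases (a)–(c), $\mathcal I<0$ if the stated inequality holds, and $\mathcal I>0$ if the opposite strict inequality holds.*

| | Class | Response | Stable region |
|---|---|---|---|
| (a) | $\mathcal L(\delta)$ | any $\psi_{a,b}$ | $\kappa<\kappa_*$, with $\kappa_*$ as in (1) |
| (b) | $\mathcal S(\delta,\varepsilon)$ | voting | $\delta+\varepsilon<1/\sqrt2$ |
| (c) | $\mathcal S(\delta,\varepsilon)$ | averaging | $\varepsilon<\varepsilon_*(\delta)$ |

*Here $\varepsilon_*(\delta)=1-\delta$ for $\delta\le\frac12$, and $\varepsilon_*(\delta)=\sqrt{(\frac12-\delta^2)_+}$ otherwise. Moreover:*

*(d) If $\kappa>3+2\sqrt2$, then $\mathcal I>0$ on $\mathcal S(\delta,\varepsilon)$ for every response and every $\varepsilon>0$.*

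Part (d) does not extend to $\varepsilon=0$.

**Proposition 1.** *Let Assumption 1 hold, and let the instance lie in $\mathcal L(\delta)$ with all $F_i$ equal. Then, for every $\delta<1$ and every schedule,*
$$\sum_{t<T}h_t\,\mathbb E\|\nabla F(x_t)\|_1\le F(x_0)-F(x^*)+2n\sum_{t<T}h_t\big(u_t+2\sqrt n\,U_t+NK\sigma+h_t\big).$$

Under (3) the right side is $o(S_T^2)$, which excludes the behavior in Theorem 2. Finally, we return to the schedule of Lee et al. (2025, Theorem 2).

**Theorem 3.** *Let Assumption 1 hold. Take*
$$\eta_t=\Theta(t^{-1/2}),\qquad \eta_{\ell,t}=\Theta(t^{-\alpha/(4\alpha-2)}),\qquad u_t=\Theta(t^{1/(4\alpha-2)}),$$
*with $u_t$ nondecreasing, $\inf_t\tilde u_t>0$ and $d_t,\tilde d_t=O(1/t)$.*

1. *If $\varepsilon<\varepsilon_*(\delta)$, then $\min_{t<T}\mathbb E\|\nabla F(x_t)\|^2=O(T^{-(\alpha-1)/(4\alpha-2)})$ for every instance in $\mathcal S(\delta,\varepsilon)$ and every $x_0$.*
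2. *If $\varepsilon>\varepsilon_*(\delta)$, there are an instance in $\mathcal S(\delta,\varepsilon)$, a point $x_0$ and $c>0$ such that $\mathbb E\|\nabla F(x_t)\|^2\ge c(1+t)^{\alpha/(2\alpha-1)}$ for all $t$.*

**Discussions.** These results do not contradict Lee et al. (2025), whose theorems assume compactness. They show that the assumption hides a real difference between coordinate-wise and $L_2$ clipping. Consider convex nodes with a common minimizer, no noise, and $\eta_{\ell,t}\le1/\bar L$. An $L_2$-clipped step is then a shortened gradient step, so neither it nor averaging increases the distance to the minimizer.

The outer clip also has a price. By (1), $\kappa_*=3+2\sqrt2$ only for $a=0$ and $b=1$. Activating either outer threshold lowers it, down to $3$ at $a=b$.

**Why the Examples Oscillate.** Pushing all coordinates outward at once corresponds to a profile with $p\ge\frac12$ everywhere. Such a profile has $A+B\ge\frac12$ and $\sqrt A+\sqrt B\ge1$. It therefore reaches neither $\kappa_*=3$ nor parts (b) and (d) of Corollary 1.

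In our construction, coordinates instead rise and fall in *pulses*. Gradients that switch with the pulses are not Lipschitz with the required constant. We spread the pulses over $J$ well-separated time scales, so that the violation between any two times has relative size $O(1/J)$. A light and very fast block of coordinates, the *clock*, then adds enough distance to absorb it. Each clock coordinate is steered by one node, while the votes of the others cancel.

## 6 Conclusion

We have determined the stability region of $Bi^2Clip$ on smooth strongly convex problems, up to its boundary. This settles, for these classes, when the compactness assumption behind its convergence rate can be dropped.

The case $\mathcal I=0$ remains open. Our examples are not quadratic, use very large $n$ and $N$, and start far from the optimum relative to the thresholds. The stable region may therefore be larger for quadratics or in a fixed dimension. Outer optimizers with state, such as RMSProp and Adam, are not covered.

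---

# Appendix

Throughout, $x^*=0$, and $\operatorname{avg}$ denotes the average over the pairs $(i,k)$ of one round. We drop the subscript $t$ when it is fixed.

## A Stability of $Bi^2Clip$

### A.1 Proof of Theorem 1

We use the potential $V(x)=\frac13\|x\|_3^3$ and the Taylor bound
$$\tfrac13|x+y|^3\le\tfrac13|x|^3+x|x|y+|x|y^2+\tfrac13|y|^3\qquad(x,y\in\mathbb R).\tag{4}$$
Let $c=-\mathcal I\in(0,1]$. Take $t$ so large that $\|\psi_t-\psi\|_\infty\le c/4$, and condition on the past, with $x=x_t\ne0$.

Put $g_i^0=\nabla F_i(x)-\nabla F_i(0)$. Let $\hat g_{ik}=g_{ik}-u\operatorname{sign}(x)$ if $\|\xi_{ik}\|\le\bar L\|x\|$, and $\hat g_{ik}=0$ otherwise. Since $\|g_i^0\|\le\bar L\|x\|$, in both cases
$$\|\hat g_{ik}-g_i^0\|\le\|\nabla F_i(0)\|+\sqrt n\,(u+\bar LU)+\min\{\|\xi_{ik}\|,\bar L\|x\|\}.$$
Hence $Z^2=\operatorname{avg}\|\hat g_{ik}-g_i^0\|^2$ satisfies
$$\mathbb EZ^2\le3\big(\zeta^2+n(u+\bar LU)^2+\bar L\sigma\|x\|\big).\tag{5}$$

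For $x_j\ne0$, consider the $NK$ ratios $\hat g_{ik,j}/x_j$. Let $p_j$ be the fraction that are nonpositive, $\bar y_j$ their mean, and $m_j$ the projection of $1-\bar y_j$ onto $[0,1]$. A positive ratio means that the inner clip saturates with the sign of $x_j$. Therefore
$$\operatorname{sign}(x_j)\,w_{t,j}\le2p_j-1 .$$
By Cantelli's inequality, $(1-m_j)^2p_j/(1-p_j)$ is at most the variance of the ratios. Drawing $j$ with probability $x_j^2/\|x\|^2$ thus gives a profile with
$$A\|x\|^2\le\|x-\operatorname{avg}\hat g\|^2,\qquad B\|x\|^2\le\operatorname{avg}\|\hat g-\operatorname{avg}\hat g\|^2 .$$
For $\mathcal S(\delta,\varepsilon)$, this gives $\sqrt A\le\delta+Z/\|x\|$ and $\sqrt B\le\varepsilon+Z/\|x\|$. For $\mathcal L(\delta)$, it gives $\sqrt{A+B}\le\delta+Z/\|x\|$.

Let $\iota=\frac c{16}\min\{\delta,\varepsilon\}$, with $\varepsilon:=\delta$ for the class $\mathcal L(\delta)$. Suppose $Z\le\iota\|x\|$. The costs then exceed their budgets by a factor of at most $(1+c/16)^2$. Mixing in the point $(0,0)$ with weight $c/8$ makes the profile admissible and changes its drift by at most $c/4$. So its drift is at most $-3c/4$ for $\psi$, and at most $-c/2$ for $\psi_t$.

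If $Z>\iota\|x\|$, the drift is still at most $1$. Markov's inequality now gives
$$\mathbb E\sum_jx_j|x_j|\,\psi_t(w_{t,j})\le-\frac c2\|x\|^2+\frac{2}{\iota^2}\,\mathbb EZ^2 .$$
This is trivial for $x=0$. The remainder in (4) sums to at most $h^2\sqrt n\|x\|+nh^3/3$. By (5) and Young's inequality,
$$\mathbb EV(x_{t+1})\le V(x)-\frac c4h\|x\|^2+C'h\Big(\zeta^2+\bar L^2\sigma^2+n(u^2+\bar L^2U^2+h^2)\Big),$$
where $C'$ depends only on $c$ and $\iota$. We now telescope. The finitely many omitted rounds have deterministically bounded iterates by (2), and are absorbed in $C_0$. ∎

### A.2 Proof of Proposition 1

Let $Z=u+2\sqrt n\,U+\max_{i,k}\|\xi_{ik}\|$. If $|\partial_jF(x_t)|>Z$, every inner step saturates with the correct sign, so coordinate $j$ moves by $-h\operatorname{sign}\partial_jF(x_t)$. Since $L\le2$,
$$F(x_{t+1})\le F(x_t)-h\|\nabla F(x_t)\|_1+2nhZ+nh^2 .$$
Use $\mathbb E\max_{i,k}\|\xi_{ik}\|\le NK\sigma$ and telescope. ∎

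## B Divergence of $Bi^2Clip$

We prove Theorem 2. The one external tool is the following.

**Lemma 1** (Wells; Azagra et al., 2018, Theorem 3.4). *Let $f:E\to\mathbb R$ and $G:E\to\mathbb R^n$ be given on a set $E\subset\mathbb R^n$, and let $\delta'>0$. Suppose that for all $X,X'\in E$,*
$$\|G(X)-G(X')\|^2+4\delta'\Big|f(X)-f(X')-\tfrac12\langle G(X)+G(X'),X-X'\rangle\Big|\le\delta'^2\|X-X'\|^2.\tag{6}$$
*Then some $H:\mathbb R^n\to\mathbb R$ with $\delta'$-Lipschitz gradient satisfies $H=f$ and $\nabla H=G$ on $E$.*

Points are written $X=(x,y)$. The block $x$ contains the *pulse* and *driver* coordinates, and $y$ is the *clock*. Parameters are fixed in this order: the pulse shape; $\varepsilon_0,\mu_0,\mu_1$; $J$; the levels and $W$; $\varrho$; $N$; $M$. None of them depends on the schedule or the noise.

### B.1 From a Profile to a Pulse

Take an admissible profile with positive drift. Mix in the point $(0,0)$ with a small weight, so that the drift stays positive and the cost constraints become strict. Then raise each value $p\in(0,1)$ slightly, to a fraction with a common odd denominator $q$. This preserves both properties.

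List the values as $(p_k,m_k)$ with probabilities $\pi_k>0$, where $p_1\ge\dots\ge p_R=0$. By continuity there is $\iota>0$ such that the speeds
$$v_k=\max\{-1,\ \psi(2p_k-1)-\iota\}$$
satisfy $\sum_k\pi_kv_k=0$. They are nonincreasing and $v_R=-1$, so all proper partial sums of $\pi_kv_k$ are positive. For every schedule with response $\psi$, there is $t_0$ such that
$$\psi_t(2p_k-1)\ge v_k\qquad\text{for all }k\text{ and all }t\ge t_0.\tag{7}$$

Let $\Pi$ be the piecewise linear function that starts at height $0$ and whose $k$-th piece, called *phase* $k$, has slope $v_k$ and ends at height $(3\sum_{k'\le k}\pi_{k'}v_{k'})^{1/3}$. The integral of $\Pi^2$ over phase $k$ is then $\pi_k$. If $v_k=0$, we choose the length of the phase to make this true.

Rescale both axes by the same factor so that $\Pi$ is defined on $[0,1]$, and extend it by zero. It is concave on $[0,1]$ and $1$-Lipschitz, and phase $k$ carries a fraction $\pi_k$ of $\int\Pi^2$.

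For $o\in\{1,\dots,q\}$, with indices taken modulo $q$, define a multiplier on phase $k$ by
$$\omega_o=1\ \text{ if }o\le p_kq,\qquad \omega_o=\frac{m_k-p_k}{1-p_k}\ \text{ otherwise}.$$
Over $o$, these numbers have mean $m_k$ and variance $(1-m_k)^2p_k/(1-p_k)$. Make each $\omega_o$ continuous by linear interpolation on a short initial part of every phase $k\ge2$. Because the $p_k$ are nonincreasing, we still have
$$\omega_o\le1\ \text{ everywhere},\qquad \omega_o=1\ \text{ on all of phase }k\text{ if }o\le p_kq.\tag{8}$$

Each pulse will occupy $q$ coordinates, indexed by $o'$. On copy $o'$, the *target* $\tau_o$ of a node of type $o$ is $\omega_{o+o'}$ times the height of the pulse. Put $\bar\tau=\frac1q\sum_o\tau_o$. We need to realize the following *fields* $e$, each with a budget $\delta_e$.

- For $\mathcal L(\delta)$: each $\tau_o$, with budget $\delta$.
- For $\mathcal S(\delta,\varepsilon)$: the field $\bar\tau$ with budget $\delta$, and each $\tau_o-\bar\tau$ with budget $\varepsilon$.

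Over one pulse, $\int\|e\|^2/(q\int\Pi^2)$ is arbitrarily close to $A+B$, $A$ and $B$, respectively, when the interpolation intervals are short. We can therefore fix $\varepsilon_0\in(0,1)$ such that, for every field, $3\varepsilon_0<\delta_e$ and this ratio is at most $(\delta_e-3\varepsilon_0)^2$.

Fix a rational $\mu_0\in(0,\varepsilon_0^2/4]$ and put $\mu_1=\mu_0\varepsilon_0^2/144$. Below, constants in $O(\cdot)$ depend only on the objects chosen so far.

### B.2 Pulses on Many Time Scales

Let $J\ge20/\sqrt{\mu_1}$ be an integer, to be fixed in Lemma 3.

**One level.** Given $\lambda\in(0,1)$ and $\rho>1$, pulse number $r\in\mathbb Z$ has, at time $s\ge0$, the height
$$\lambda\rho^r\,\Pi(\phi_r(s)),\qquad \phi_r(s)=(s\rho^{-r}-1)/\lambda .$$
Its multipliers are $\omega_o(\phi_r(s))$, and its slope in phase $k$ is $v_k$. Let $\gamma(s)$ be the vector of all heights, with $q$ copies of each.

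For continuous $f$ supported in $[0,1]$, a Riemann sum in the variable $\log(\rho^r/s)$ gives
$$\frac{\log\rho}{\lambda s^2}\sum_r\rho^{2r}f(\phi_r(s))\ \longrightarrow\ \int_0^1\frac{f(\phi)}{(1+\lambda\phi)^3}\,d\phi\qquad(\rho\downarrow1),$$
uniformly in $s>0$. So for every sufficiently small $\lambda$, there are $\rho$ and $Z>0$ such that, for all $s$ and all fields,
$$Zs^2\le\|\gamma(s)\|^2\le2Zs^2,\qquad\|e(s)\|\le(\delta_e-2\varepsilon_0)\|\gamma(s)\|.\tag{9}$$
A bounded number of pulses is active at any time, so $\gamma$ and $e$ are Lipschitz in $s$.

Let pulses $r$ and $r+P$ use the same coordinates, where $\rho^P>4J$. The level is now finite-dimensional. Its supports at times $s$ and $s'$ are disjoint whenever $(1+\lambda)s\le s'\le Js$.

**All levels.** Take $J$ levels on separate coordinates, with $1/J\ge\lambda_1>\dots>\lambda_J$. Choose $\lambda_{l+1}$ so small that the heights and fields of level $l$ change in norm by at most $\sqrt{Z_l}\,s'/J$ whenever $s\le s'\le(1+\lambda_{l+1})s$.

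Take $W\ge J\max_lZ_l$ with $\mu_0W$ an integer. Repeat every coordinate of level $l$ exactly $\lceil W/(JZ_l)\rceil$ times. The squared norm of the heights in each level then lies in $[Ws^2/J,\ 4Ws^2/J]$.

Finally, append $\mu_0W$ *driver* coordinates. They have height $s$, and target $2s$ for every type. From now on, $\gamma$ and $e$ denote the full vectors in $\mathbb R^{n_x}$. We have $\|\gamma(s)\|^2\le5Ws^2$. There is also a constant $\Omega=O(1)$ such that all targets and fields are bounded in absolute value by $\Omega\gamma$, coordinate-wise.

**Lemma 2.** *Let $e$ be a field and $\delta'=\delta_e-\varepsilon_0$. For $0\le s\le s'$,*
$$\|e(s)-e(s')\|^2+2\delta'\big|\langle e(s),\gamma(s')\rangle-\langle e(s'),\gamma(s)\rangle\big|\le\delta'^2\|\gamma(s)-\gamma(s')\|^2+O(Ws'^2/J).$$

*Proof.* The left side is subadditive over blocks of coordinates. First let $s=0$ or $s\ge s'/J$. Call level $l$ *fast* if $s'\ge(1+\lambda_l)s$.

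A fast level has disjoint supports at the two times, so its inner products vanish. By (9), it contributes at most $(\delta_e-2\varepsilon_0)^2$ times its share of $\|\gamma(s)-\gamma(s')\|^2$.

The other levels, if any, are $1,\dots,l_0$. Level $l_0$ contributes $O(Ws'^2/J)$ because of its size. Each level $l<l_0$ contributes $O(Ws'^2/J^2)$ by the choice of $\lambda_{l+1}$.

The drivers contribute at most $4\mu_0W(s'-s)^2$. If level $1$ is not fast, then $s'-s\le s'/J$, and this term is $O(Ws'^2/J)$. Otherwise all levels are fast and $\|\gamma(s)-\gamma(s')\|^2\ge Ws'^2$. The term is then absorbed, because $4\mu_0\le\varepsilon_0^2\le\delta'^2-(\delta_e-2\varepsilon_0)^2$.

If $0<s<s'/J$, both sides differ from their values at $s=0$ by $O(Ws'^2/J)$. ∎

### B.3 The Clock and the Extension

Let $\varrho\in(1,1.01]$, and let $Q$ be a power of two with $\varrho^{Q-2}\ge20$. Take a $Q\times Q$ Hadamard matrix and repeat each column $NM$ times, so that the rows have length $n_y=QNM$. Multiply it by $\beta=\sqrt{\mu_1W/n_y}$. Call the rows $V_r$, with $r$ taken modulo $Q$. They are orthogonal, have entries $\pm\beta$, and have squared norm $\mu_1W$.

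For $r\in\mathbb Z$, define the cell
$$\mathcal C_r=\Big\{(x,y):\ \|x-\gamma(\varrho^r)\|\le\frac{\sqrt W\varrho^r}{J},\ \ \operatorname{dist}\big(y,\ \varrho^r[V_r,V_{r+1}]\big)\le\frac{\sqrt W\varrho^r}{J}\Big\},$$
where $[V_r,V_{r+1}]$ is a line segment. Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,\frac13]$ and $1$ on $[\frac23,\infty)$. For a field or target $e$, put
$$\Lambda_r(x)=\big\langle e(\varrho^r),\ x-\tfrac12\gamma(\varrho^r)\big\rangle,\qquad \ell_r(y)=\frac{\langle y,V_{r+1}+V_{r+2}\rangle}{\varrho^r\mu_1W},$$
$$H_r=\Lambda_r+\chi(\ell_r)\,(\Lambda_{r+1}-\Lambda_r).$$
Note that $H_r$ depends linearly on $e$.

We write $o(1)$ for quantities that tend to zero as $\varrho\downarrow1$, with Section B.2 fixed, uniformly in $r$, $N$ and $M$. The convex set $\{(x,y):\|x\|\le4\sqrt W\varrho^r\}$ contains $\mathcal C_r\cup\mathcal C_{r+1}$. Since $\gamma$ and $e$ are Lipschitz, on this set and for $r'\in\{r,r+1\}$ we have
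$$|\Lambda_{r'+1}-\Lambda_{r'}|=o(1)\varrho^{2r},\qquad\|\nabla(\Lambda_{r'+1}-\Lambda_{r'})\|=o(1)\varrho^r,\qquad\|\nabla\ell_{r'}\|\le\sqrt{\tfrac{2}{\mu_1W}}\,\varrho^{-r}.\tag{10}$$
Also $|\partial_{y_j}\ell_r|\le2\beta/(\varrho^r\mu_1W)$. Consequently, on $\mathcal C_r$,
$$|H_r-\Lambda_r|=o(1)\varrho^{2r},\qquad\|\nabla H_r-(e(\varrho^r),0)\|=o(1)\varrho^r,\qquad|\partial_{y_j}H_r|=o(1)\beta\varrho^r.\tag{11}$$

**Lemma 3.** *Let $J$ be large enough, and then let $\varrho$ be close enough to $1$. For all $N,M$ and each field $e$, there is a function $H[e]$ with $(\delta_e-\varepsilon_0)$-Lipschitz gradient such that $\nabla H[e](0)=0$ and $\nabla H[e]=\nabla H_r$ on every $\mathcal C_r$.*

*Proof.* Prescribe $(f,G)=(H_r,\nabla H_r)$ on $\mathcal C_r$, and $(f,G)=(0,0)$ at the origin. We verify (6) with $\delta'=\delta_e-\varepsilon_0$.

*Equal or adjacent cells.* Since $1/J\le\sqrt{\mu_1}/20$, we have $\ell_{r+1}<\frac13$ on $\mathcal C_r$ and $\ell_r>\frac23$ on $\mathcal C_{r+1}$. Hence the single function
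$$H_r+\chi(\ell_{r+1})(\Lambda_{r+2}-\Lambda_{r+1})$$
equals $H_r$ near $\mathcal C_r$ and equals $H_{r+1}$ near $\mathcal C_{r+1}$. In particular, the prescriptions agree on overlaps. By (10), its Hessian has norm $o(1)$ on a convex set containing both cells. Once this norm is at most $\delta'/4$, Taylor's theorem gives (6).

*Other pairs.* Let $X'=(x',y')\in\mathcal C_{r'}$ and $s'=\varrho^{r'}$. Let either $X\in\mathcal C_r$ with $r\le r'-2$ and $s=\varrho^r$, or $X=0$ and $s=0$.

Every point of $s'[V_{r'},V_{r'+1}]$ has norm at least $s'\sqrt{\mu_1W/2}$. If $r'-r\le Q-2$, the two segments lie in orthogonal planes. In all remaining cases, $s\le s'/20$. Allowing for the radii of the cells, we get
$$\|y-y'\|\ge\big(\tfrac1{\sqrt2}-\tfrac3{20}\big)s'\sqrt{\mu_1W}\ge\tfrac12s'\sqrt{\mu_1W}.\tag{12}$$
So these sets are disjoint.

In the left side of (6), replace $x$, $f(X)$ and $G(X)$ by $\gamma(s)$, $\frac12\langle e(s),\gamma(s)\rangle$ and $(e(s),0)$, and do the same at $X'$. The result is exactly the left side of Lemma 2. By (11), the replacement costs $O(Ws'^2/J)+o(1)s'^2$. The left side of (6) is therefore at most
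$$\delta'^2\|x-x'\|^2+O(Ws'^2/J)+o(1)s'^2 .$$
Choose $J$, and then $\varrho$, so that each error term is at most $\delta'^2\mu_1Ws'^2/8$. Then (12) gives (6), and Lemma 1 applies. ∎

For the class $\mathcal L(\delta)$, set $E_o=H[\tau_o]$. For $\mathcal S(\delta,\varepsilon)$, set
$$E_o=H[\bar\tau]+H[\tau_o-\bar\tau]-\frac1q\sum_{o'}H[\tau_{o'}-\bar\tau].$$
By linearity, in both cases $\nabla E_o$ agrees on $\mathcal C_r$ with $\nabla H_r$ for $e=\tau_o$.

### B.4 The Local Objectives

Define the clock curve by
$$c(s)=s\big(V_r+\chi(\phi)(V_{r+1}-V_r)\big)\qquad\text{for }s=\varrho^{r+\phi},\ \phi\in[0,1].$$
It is smooth for $s>0$. It satisfies $|c_j(s)|\le\beta s$ and $|c_j'(s)|+s|c_j''(s)|\le C_\varrho\beta$, where $C_\varrho\ge1$ does not depend on $N$ or $M$. The intended trajectory is $\Gamma(s)=(\gamma(s),c(s))$.

Let $N$ be an odd multiple of $q$, and give node $i$ the type $o(i)=i\bmod q$. Split the clock coordinates into equal sets $I_1,\dots,I_N$. Put $\varsigma_{ij}=0$ for $j\in I_i$. Choose the other $\varsigma_{ij}\in\{\pm1\}$ so that $\sum_i\varsigma_{ij}=0$ for each $j$.

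Let $z$ be the mean of the driver coordinates, and define
$$O_i=3\beta z\sum_j\varsigma_{ij}y_j,\qquad P_i=\Big(1-\chi\Big(\frac{\|y\|^2}{Wz^2}\Big)\Big)\sum_{j\in I_i}c_j(z)\,y_j ,$$
with $P_i=0$ for $z\le0$. The instance is
$$F_i(X)=\tfrac12\|X\|^2-E_{o(i)}(X)-O_i(X)-P_i(X).$$

Since $\|\nabla z\|=(\mu_0W)^{-1/2}$, the Hessian of $O_i$ has norm at most $3\sqrt{\mu_1/\mu_0}=\varepsilon_0/4$.

Next consider $P_i$. The restrictions of $c(z)/z$, $c'(z)$ and $zc''(z)$ to $I_i$ have norm at most $C_\varrho\sqrt{\mu_1W/N}$. The cutoff is supported in $\{\|y\|\le\sqrt Wz\}$. Its first and second derivatives are bounded by multiples of $1/z$ and $1/z^2$ that do not depend on $n_y$. The product rule gives $\|\nabla^2P_i\|\le C/\sqrt N$ off the subspace $\{z=0,\ y=0\}$, with $C$ independent of $N$ and $M$. On that subspace, $P_i$ is continuously differentiable with zero gradient. So $\nabla P_i$ is globally $C/\sqrt N$-Lipschitz.

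Fix $N\ge C_\varrho$ with $C/\sqrt N\le\varepsilon_0/4$. Then fix $M$ so large that $C_\varrho\beta\le1/N$. Thus $|c_j'|\le1/N$, and every coordinate of $\Gamma$ is $1$-Lipschitz.

All gradients $\nabla F_i$ vanish at $0$. In the first case, Lemma 3 shows that the instance lies in $\mathcal L(\delta)$. In the second case, it shows that $\nabla F-\mathrm{id}$ is $\delta$-Lipschitz. Moreover, the functions $F-F_i$ are obtained by centering $H[\tau_{o(i)}-\bar\tau]+O_i+P_i$ over $i$, and each of these has an $\varepsilon$-Lipschitz gradient. A variance is at most the second moment, so the instance lies in $\mathcal S(\delta,\varepsilon)$. The triangle inequality gives $\operatorname{Lip}(\nabla F_i-\nabla F)\le2\varepsilon$.

Let $\bar\nu=\min\{\frac1{10},\ \sqrt W/(2J\sqrt{n_x})\}$. Give coordinate $j$ the tolerance
$$\nu_j=\bar\nu\ \ \text{(pulse)},\qquad \nu_j=\min\Big\{\bar\nu,\frac1{16JC_\varrho}\Big\}\ \ \text{(driver)},\qquad \nu_j=\frac\beta J\ \ \text{(clock)}.$$

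**Lemma 4.** *Suppose that $\varrho$ was chosen close enough to $1$. If $s>0$ and $|X_j-\Gamma_j(s)|\le\nu_js$ for all $j$, then for every node $i$:*

1. *For a pulse coordinate, $|\partial_jF_i(X)-(X_j-\tau_{o(i),j}(s))|\le\nu_js/8$.*
2. *For a driver coordinate, $\partial_jF_i(X)\le-s/2$.*
3. *For a clock coordinate $j\in I_i$, $|\partial_jF_i(X)-(X_j-\Gamma_j(s))|\le\nu_js/8$.*
4. *For a clock coordinate $j\notin I_i$, $\varsigma_{ij}\,\partial_jF_i(X)\le-\beta s$.*

*Proof.* Let $\varrho^r\le s\le\varrho^{r+1}$. Both $\|x-\gamma(s)\|$ and $\|y-c(s)\|$ are at most $\sqrt Ws/(2J)$. So $X\in\mathcal C_r$ when $\varrho$ is close to $1$. By (11), we may also require
$$\|\nabla_xE_o(X)-\tau_o(s)\|\le\bar\nu s/8,\qquad|\partial_{y_j}E_o(X)|\le\beta s/(16J).$$
These requirements on $\varrho$ do not involve $C_\varrho$, $N$ or $M$. The first one proves item 1.

We have $|y_j|\le1.1\beta s$ and $z\ge0.9s$, so the cutoff in $P_i$ equals $1$ near $X$. For a driver coordinate,
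$$|\partial_jO_i|+|\partial_jP_i|\le(3.3+1.1C_\varrho/N)(\mu_1/\mu_0)s\le s/10 .$$
Together with $X_j-2s\le-0.9s$, this proves item 2.

For $j\in I_i$, we have $\partial_jF_i=y_j-c_j(z)-\partial_jE_{o(i)}$. The driver tolerance gives $|c_j(z)-c_j(s)|\le\beta s/(16J)$, which proves item 3. For $j\notin I_i$, we have $\partial_jF_i=y_j-3\beta z\varsigma_{ij}-\partial_jE_{o(i)}$, which proves item 4. ∎

### B.5 The Iterates Follow the Curve

Let $\nu=\min_j\nu_j/50$ and $s_t=s_0+S_t$. By (3), for all sufficiently large $s_0\ge1$,
$$u_t+U_t+(\Omega+1)h_t\le\nu s_t\qquad\text{for every }t.$$
Call round $t$ *good* if $t\ge t_0$ and all its noise vectors have norm at most $\nu s_t$. Let $Y_t$ be the sum of $h_{t'}$ over the rounds $t'<t$ that are not good. Since $s_{t+1}\le2s_t$,
$$\mathbb EY_\infty\le S_{t_0}+NK\Big(\frac\sigma\nu\Big)^\alpha\sum_t\frac{h_t}{s_t^\alpha}\le S_{t_0}+NK\Big(\frac{2\sigma}\nu\Big)^\alpha\frac{s_0^{1-\alpha}}{\alpha-1}.$$
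For large $s_0$, Markov's inequality gives $Y_\infty\le\nu s_0$ with probability at least $0.99$. We work on this event.

Write $X_t$ for the iterates and $D_t=X_t-\Gamma(s_t)$. Start from any point with $|D_{0,j}|<\nu_js_0/2$ for all $j$. We prove by induction that
$$|D_{t,j}|\le(\nu_j/2+2\nu)s_t+2Y_t\qquad\text{for all }j.\tag{13}$$
In any round, $D_{t,j}$ changes by at most $2h_t\le2\nu s_t$. This settles the induction step if the round is not good, or if $|D_{t,j}|\le\nu_js_t/2$.

It remains to consider a good round with $|D_{t,j}|>\nu_js_t/2$. The error cannot change sign in this round, and we show that it does not move away from zero. By (13), all local iterates satisfy the hypothesis of Lemma 4 with $s=s_t$. The error $\nu_js_t/8$ in that lemma, the local displacement, the noise, $(\Omega+1)h_t$ and $u_t$ sum to less than $\nu_js_t/2$. Thus, whenever we say that a node pushes in a direction, all its $K$ inner steps saturate in that direction.

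*Driver coordinates.* All nodes push up. The coordinate moves by $h_t$, as does $\Gamma_j$.

*Clock coordinates.* Each node with $j\notin I_i$ pushes in the direction $\varsigma_{ij}$, and these votes cancel. The remaining node pushes toward $\Gamma_j(s_t)$. The coordinate moves in that direction by $h_t\psi_t(1/N)\ge h_t/N$, while $\Gamma_j$ moves by at most $h_t/N$.

*Pulse coordinates with $D_{t,j}>0$.* By (8), every target is at most $\Gamma_j(s_t)$, so all nodes push down. The coordinate falls by $h_t$, while $\Gamma_j$ falls by at most $h_t$.

*Pulse coordinates with $D_{t,j}<0$ and $\Gamma_j(s_t)\le h_t$.* Every target is within $(\Omega+1)h_t$ of $\Gamma_j(s_t)$, so all nodes push up. The coordinate rises by $h_t$, while $\Gamma_j$ rises by at most $h_t$.

*Pulse coordinates with $D_{t,j}<0$ and $\Gamma_j(s_t)>h_t$.* The current pulse lasts throughout $[s_t,s_{t+1}]$. Let $k$ be its phase just after $s_t$. By concavity, the increment of $\Gamma_j$ is at most $v_kh_t$. By (8), at least a fraction $p_k$ of the nodes have target $\Gamma_j(s_t)$, and they push up. So $w_{t,j}\ge2p_k-1$. By (7), the increment of the coordinate is at least $v_kh_t$.

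This proves (13). Every driver coordinate of $X_t$ is therefore at least $0.9s_t\ge\frac12(1+S_t)$, which proves Theorem 2. ∎

## C Evaluation of the Escape Index

We prove Corollary 1. To show $\mathcal I>0$, it suffices to find a profile with zero drift that meets its cost constraints strictly. Mixing in the point $(1,1)$ with a small weight then makes the drift positive. We write $s=(1-m)\sqrt{p/(1-p)}$, with $s=0$ at $p=1$, so that $B=\mathbb Es^2$.

**(a)** We have $m^2+s^2\ge p$, with equality at $m=p$. The function $(1+w)/(2+2\psi_{a,b}(w))$ is increasing on $(0,a]$, nonincreasing on $[a,b]$, and increasing on $[b,1]$. Its infimum on $(0,1]$ is therefore the number $\theta\le\frac12$ in (1).

It follows that $\psi(2p-1)\le p/\theta-1$ for $p>\frac12$. The same holds for $p\le\frac12$, since then $\psi(2p-1)\le2p-1$. Hence $\mathcal I\le\delta^2/\theta-1$.

If $\delta^2>\theta$, choose $w\in(0,1]$ with $(1+w)/(2+2\psi(w))<\delta^2$. Take $p=m=(1+w)/2$ with probability $1/(1+\psi(w))$, and $(0,0)$ otherwise. The drift is zero and $A+B<\delta^2$. Finally, $\delta^2<\theta$ is equivalent to $\kappa<\kappa_*$.

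**(b)** If $p\ge\frac12$, then $m+s\ge1$. By Minkowski's inequality, $\mathbb P(p\ge\frac12)\le(\delta+\varepsilon)^2$. So $\mathcal I\le2(\delta+\varepsilon)^2-1$.

If $\delta+\varepsilon>1/\sqrt2$, take $m=\delta/(\delta+\varepsilon)$ and $p$ slightly above $\frac12$ with probability $\frac12$, and $(0,0)$ otherwise. The drift is zero and both constraints are strict.

**(c)** Let $y_0=\max\{1,2-2\delta\}$. Given $(p,m)$, consider the variable that equals $0$ with probability $p$ and $(1-m)/(1-p)$ otherwise. It has mean $1-m$ and variance $s^2$. Its second moment about $y_0$ gives $y_0^2p\le(y_0-1+m)^2+s^2$. By Minkowski's inequality,
$$\mathbb Ep\le\delta_1^2:=\frac{(y_0-1+\delta)^2+\varepsilon^2}{y_0^2}.\tag{14}$$
If $\varepsilon<\varepsilon_*(\delta)$, then $\delta_1^2<\frac12$, so $\mathcal I\le2\delta_1^2-1<0$.

Now let $\varepsilon>\varepsilon_*(\delta)$. For $\delta\le\frac12$, take the constant profile with $p=\frac12$ and $m$ slightly below $\delta$. For $\delta>\frac12$, mix the point $(\frac12,\frac12)$ with the uniform law on $\{(0,0),(1,1)\}$. These mixtures have zero drift and realize all costs with $A+B=\frac12$ and $0\le B\le\frac14$. One of them meets both constraints strictly.

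**(d)** For every response, the uniform law on $\{(0,0),(1,1)\}$ has zero drift, $A=\frac12$ and $B=0$. The condition $\kappa>3+2\sqrt2$ means $\delta^2>\frac12$. ∎

## D Convergence without Compactness

We prove Theorem 3. Let $r=(\alpha-1)/(4\alpha-2)$. Then $U_t=\Theta(t^{-r})$, $a_t\to0$, and $b_t=1$ for large $t$. So the response is averaging.

**Part 2.** We have $h_t=\Theta(t^{-1/2-r})$ and $S_t=\Theta(t^{\alpha/(4\alpha-2)})$. Since $\alpha>1$, condition (3) holds. The claim follows from Corollary 1(c), Theorem 2, and the bound $\|\nabla F(x)\|\ge(1-\delta)\|x\|$.

**Part 1.** Constants may depend on the instance, the noise, $K$, the schedule and $x_0$. Let $y_0$ and $\delta_1^2<\frac12$ be as in (14). Divide the objectives, the noise and the inner thresholds by $y_0$, and multiply $\eta_{\ell,t}$ by $y_0$. The iterates do not change, and $g_i^0=\nabla F_i(x)-\nabla F_i(0)$ now satisfies
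$$\operatorname{avg}\|g_i^0-x\|^2\le\delta_1^2\|x\|^2.\tag{15}$$

Write $\operatorname{clip}=BiClip(u,0,\cdot)$ and $\lambda_t=K\eta_t\eta_{\ell,t}=\Theta(t^{r-1})$. For large $t$, the upper outer clip is inactive. Hence $x_{t+1}=x_t-\lambda_tG$, where
$$\|G-\operatorname{avg}\operatorname{clip}(g_{ik})\|_\infty\le d_t+\tilde d_t/(K\eta_{\ell,t})=O(t^{-r}).$$

We use the potential $V_t(x)=\|x\|_3^3/(3u_t)+\|x\|^2$. It is nonincreasing in $t$, and $\|\nabla V_t(x)\|\le\|x\|^2/u+2\|x\|$. For all real $x,y$,
$$(x|x|/u+2x)\operatorname{clip}(y)\ge x^2-2(x-y)^2.\tag{16}$$
To check this, take $x\ge0$ by symmetry. The left side is at least $x^2$ if $y\ge u$, at least $2xy$ if $0\le y<u$, and at least $-x^2+2xy$ if $y<0$. In each case this is at least $-x^2+4xy-2y^2$.

Condition on the past, with $x=x_t$. We claim that for some $c>0$ and all large $t$,
$$\langle\nabla V_t(x),\mathbb EG\rangle\ge c\|x\|^2-O(t^{-2r}).\tag{17}$$

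*Far from the optimum.* Since $\operatorname{clip}$ is $1$-Lipschitz, $\|\mathbb EG-\operatorname{avg}\operatorname{clip}(g_i^0)\|\le C$. By (15) and (16), the left side of (17) is at least
$$(1-2\delta_1^2)\|x\|^2-C\big(\|x\|^2/u+2\|x\|\big).$$
As $u_t\to\infty$, this proves (17) for $\|x\|\ge R_0$, where $R_0$ is a constant.

*Near the optimum.* For $\|x\|<R_0$ and large $t$, all exact local gradients in the round have norm at most $u/2$. The clipping bias is then at most $\mathbb E[\|\xi\|\mathbf 1\{\|\xi\|>u/2\}]=O(u^{1-\alpha})$. Adding the local displacement gives $\|\mathbb EG-\nabla F(x)\|=O(t^{-r})$. By (15), $\|\nabla F(x)-x\|\le\delta_1\|x\|$, so
$$\langle\nabla V_t(x),\nabla F(x)\rangle\ge\big(\tfrac12-2R_0/u\big)\|x\|^2 .$$
Young's inequality gives (17).

For large $t$, we have $\|G\|_\infty\le2u$ and $\lambda_t\le1$. By (4), the Taylor remainder of $V_t$ is then at most $\lambda_t^2(3\|G\|^2+\|x\|^2)$. Also $\|\operatorname{clip}(g+\xi)\|\le\|g\|+\min\{\|\xi\|,\sqrt n\,u\}$, so $\mathbb E\|G\|^2=O(\|x\|^2+u^{2-\alpha})$. Therefore, for large $t$,
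$$\mathbb EV_{t+1}(x_{t+1})\le\mathbb EV_t(x_t)-\frac c2\lambda_t\,\mathbb E\|x_t\|^2+O\big(\lambda_tt^{-2r}+\lambda_t^2u_t^{2-\alpha}\big).$$
The error term is $O(t^{-1-r}+t^{-3/2})$, which is summable. The early iterates are bounded by (2), so $\sum_t\lambda_t\mathbb E\|x_t\|^2<\infty$. Since $\sum_{t<T}\lambda_t=\Theta(T^r)$ and $\|\nabla F(x)\|\le2\|x\|$, the stated rate follows. ∎
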